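# Category Growth in Projective Adaptive Resonance Theory: The PART Algorithm and the Tower of Hanoi

Claude

*Autonomous unpublished manuscript*

***Abstract*—The templates of projective adaptive resonance theory (PART) track their inputs, so a node can lose a pattern that it has learned. We bound the number of nodes that PART commits in $t$ trials, assuming unlimited nodes and the usual rule that ties go to the oldest node. If the inputs take $N\ge2$ distinct values, this number is $O((\log t)^{N-2})$ in every fixed dimension and for every order of presentation. At full vigilance it is at most $(3+o(1))(\log_2t)^{N-2}/(N-2)!$. For every $N\ge3$ and every learning rate in $(0,1)$, an example in dimension $N-1$ comes asymptotically within a factor of five of this bound. We also solve a random case. For independent uniform inputs from a specific set of four points, at full vigilance and learning rate above $2/3$, the number is $\ln t/\ln(3+2\sqrt3)+O(1)$ in probability. Finally, for scalar inputs from an interval of length $\Lambda$ greater than the distance parameter $\sigma$, the worst case is $\Theta(t^{1-1/\lceil\Lambda/\sigma\rceil})$.**

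***Index Terms*—Adaptive resonance theory, category proliferation, data clustering, lower bounds, Tower of Hanoi.**

## I. Introduction

An incremental clustering network creates a category whenever an input fits none of the existing ones. The user need not know the number of clusters in advance, but does need some assurance that the creation of categories will stop. Moore [13] identified this as one of the basic stability requirements for such a network.

Adaptive resonance theory (ART) arose from Grossberg's study of unstable coding in competitive learning [10]. In ART1 [5] and Fuzzy ART [6], stability rests on the fact that the components of a template can only decrease. For example, Georgiopoulos *et al.* [9] proved that fast learning ART1 stabilizes the code of every binary pattern of size $l$ within $l$ presentations of a list. We refer to [2] for a survey of later architectures.

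Cao and Wu [3] introduced projective ART (PART) to find clusters in subspaces. In [4] they analyzed its differential equations during one learning trial and derived the learning formulae of the PART algorithm. They observed that the set of dimensions of a cluster can only shrink, and remarked that this helps to stabilize learning under arbitrary input sequences [4, Remark 3.3]. The templates of PART are not monotone, however, because they move toward the inputs. The effect of this tracking on convergence was raised as a question in [4, Section V].

The purpose of this paper is to measure how much stability PART retains over many trials. Let $K(t)$ be the number of nodes committed in the first $t$ trials. With unlimited nodes and ties resolved in favor of the oldest node, we prove the following.

a) For every sequence with $N\ge2$ distinct patterns, $K(t)=O((\log t)^{N-2})$. The constant depends only on $N$ and on the difference between the dimension and the vigilance.

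b) The exponent $N-2$ is attained for every $N\ge3$ and every learning rate in $(0,1)$. In particular, three patterns in the plane can generate infinitely many categories.

c) For independent uniform inputs from the vertices of a cross-polytope, with suitable vigilance and distance parameters and a learning rate above $2/3$, $K(t)$ is concentrated around an explicit multiple of $\ln t$.

d) If scalar inputs range over an interval longer than the distance parameter, the worst case is a power of $t$, and we find its exponent.

We know of no earlier determination of these growth rates. With immovable templates and full vigilance, PART would be the leader algorithm [12], which forms at most $N$ clusters. The growth in b) and c) is therefore caused by tracking.

Our methods come largely from outside clustering. A PART node behaves like a disk in the Tower of Hanoi, with older nodes as smaller disks and patterns as pegs. The largest tower that can be transferred in $t$ moves on $N$ pegs has asymptotically $(\log_2t)^{N-2}/(N-2)!$ disks. The strategy is due to Frame and Stewart [8], and the matching bound is due to Chen and Shen [7], who sharpened an argument of Szegedy [15]; see also [11]. For a) we adapt Szegedy's idea that an idle small disk removes a peg from play. For b) we realize a version of Stockmeyer's star puzzle [14] in PART and apply the Frame–Stewart recursion. The construction for d) uses the merging tradeoff of Bentley and Saxe [1]. We prove all the combinatorial statements that we need.

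Section II specifies the model. Section III states the results, and Section IV proves them. Section V examines the role of the assumptions, and the Appendix gives a small example.

## II. Learning Model of PART

We use the algorithm of [4, Appendix A]. The inputs lie in $\mathbb R^m$. The parameters are the vigilance $\rho\in\{1,\dots,m\}$, the distance parameter $\sigma>0$, the learning rate $\alpha$, and a constant $L>1$.

Clustering nodes are numbered $1,2,\dots$ in order of commitment, and node $j$ is *older* than node $k$ if $j<k$. A committed node $j$ has a template $z_j\in\mathbb R^m$ and a set of dimensions $D_j\subseteq\{1,\dots,m\}$. Its bottom-up weights equal $L/(L-1+|D_j|)$ on $D_j$ and vanish elsewhere. For an input $x$, its matching dimensions and its bottom-up filter input are

$$X_j(x)=\{i\in D_j:|x_i-z_{ji}|\le\sigma\},\qquad T_j(x)=\frac{L\,|X_j(x)|}{L-1+|D_j|}.\tag{1}$$

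Node $j$ is *eligible* if $|X_j(x)|\ge\rho$. The search and reset process selects an eligible node with the largest $T_j(x)$, and this node is updated by

$$D_j\leftarrow X_j(x),\qquad z_j\leftarrow(1-\alpha)z_j+\alpha x.\tag{2}$$

If no node is eligible, a new node is committed with template $x$ and all $m$ dimensions. In either case we say that the node *learns* $x$. All other nodes are *idle* at this trial and do not change.

Our standing assumptions are as follows.

(H1). No node is committed initially, and the supply of nodes is unlimited.

(H2). Among the eligible nodes with the largest $T_j(x)$, the oldest is selected.

(H3). The learning rate is a constant $\alpha\in(0,1]$.

Under (H1), $K(t)$ is the number of nodes that an implementation needs in order to process $t$ inputs without using its outlier node. Assumption (H2) is the customary ART convention [6]. Some convention is necessary, since the selection rule in [4, Appendix A] leaves ties open. Section V compares (H2) with other choices.

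We say that node $j$ *covers* $x$ if $X_j(x)=D_j$. At *full vigilance*, $\rho=m$, no dimension is ever removed. An input $x$ is then learned by the oldest node with $\|x-z_j\|_\infty\le\sigma$, or by a new node if there is none.

## III. Main Results

The connection with the Tower of Hanoi comes from the following blocking property.

*Lemma 3.1:*

a) A node that has just learned $x$ covers $x$.

b) Suppose that node $k$ learns $x$ and has $d$ dimensions afterwards. Then no older node with $d$ dimensions covers $x$ at that trial.

*Proof:* Part a) follows from (2). For b), suppose that $j<k$ has $d$ dimensions and covers $x$. Every committed node has at least $\rho$ dimensions, so $j$ is eligible. Hence $k$ was committed before the trial, say with $d'\ge d$ dimensions. Then

$$T_k(x)=\frac{Ld}{L-1+d'}\le\frac{Ld}{L-1+d}=T_j(x),$$

and $k$ cannot be selected under (H2). ∎

For integers $n\ge2$ and $\ell\ge0$, put

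$$\Phi_n(\ell)=3\sum_{i=0}^{n-2}\binom{\ell}{i}.\tag{3}$$

*Theorem 3.2:* Assume (H1)–(H3), and suppose that the inputs take at most $N$ distinct values, where $N\ge2$. Let $t\ge1$ and $\ell=\lceil\log_2t\rceil$.

i) If $\rho=m$, then $K(t)\le\Phi_N(\ell)$.

ii) For every $\rho$, we have $K(t)\le(N+1)^{m-\rho+1}(\Phi_N(\ell)+1)$.

*Theorem 3.3:* Assume (H1)–(H3) with $\alpha<1$, and let $N\ge3$ and $\rho=m=N-1$. There are a value of $\sigma$, a set of $N$ patterns, and an infinite sequence of these patterns for which

$$K(t)\ge(\log_32-o(1))\,\frac{(\log_2t)^{N-2}}{(N-2)!}\qquad(t\to\infty).\tag{4}$$

*Remark 3.4:* For fixed $N$, the bound in Theorem 3.2 i) is asymptotic to $3(\log_2t)^{N-2}/(N-2)!$. The two theorems therefore determine the asymptotic worst case at full vigilance, over all dimensions, within the factor $3\log_23<4.76$. This factor depends on neither $N$ nor $\alpha\in(0,1)$. In Theorem 3.3 all sets of dimensions are constant, so their monotonicity cannot by itself ensure stable learning.

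Unbounded growth does not require a specially chosen order. Let $e_1,\dots,e_m$ be the standard basis vectors.

*Theorem 3.5:* Assume (H1)–(H3) with $\alpha>2/3$, and let $\rho=m\ge2$ and $\sigma=3/2$. Let the inputs be independent and uniform on $\{\pm e_1,\dots,\pm e_m\}$. Put

$$B=m+1+m\sqrt{\frac{m+1}{m-1}}.\tag{5}$$

There is a constant $C$, depending only on $m$, such that

$$\Pr\bigl(|K(t)-\log_Bt|\ge i\bigr)\le C\,3^{-i}\qquad(t\ge1,\ i\ge0).\tag{6}$$

Moreover, $K(t)/\log_Bt\to1$ almost surely. For $m=2$, we have $B=3+2\sqrt3$.

The last theorem shows that the finiteness of the set of patterns in Theorem 3.2 cannot be replaced by boundedness.

*Theorem 3.6:* Assume (H1)–(H3), and let $\rho=m=1$, $\Lambda>\sigma$ and $P=\lceil\Lambda/\sigma\rceil$. Let $K^*(t)$ be the maximum of $K(t)$ over all input sequences in $[0,\Lambda]$. There are positive constants $C'$ and $C''$, depending only on $\alpha$ and $\Lambda/\sigma$, such that

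$$C't^{1-1/P}\le K^*(t)\le C''t^{1-1/P}\qquad(t\ge1).\tag{7}$$

## IV. Proofs of Main Theorems

We first outline the arguments. Both upper bounds use the fact that an idle node withholds part of the input space from younger nodes. The lower bounds move the older nodes out of the way, so that an input reaches a chosen node. In the random case, each node filters the input stream and passes the remainder to the next node. The filtered streams stay within a family of Markov chains on which this operation can be computed.

### A. Upper Bound for Finitely Many Patterns

*Lemma 4.1:* Let $W$ be an interval of trials. Let $\mathcal J$ be a set of nodes, each of which has exactly $d$ dimensions throughout $W$, or from its commitment onward if it is committed during $W$. Suppose that during $W$ these nodes learn at most $2^\ell$ times in total, and learn at most $n$ distinct patterns, where $n\ge2$. Then at most $\Phi_n(\ell)$ of them learn during $W$.

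*Proof:* We may discard the nodes of $\mathcal J$ that are idle throughout $W$. Since its dimensions do not change, a committed node of $\mathcal J$ learns only patterns that it covers.

Step 1) *If only one pattern $x$ is learned, then only one node learns.* Let $j$ be the oldest node of $\mathcal J$. While $j$ is uncommitted, so are all younger nodes. Whenever $j$ is committed, it covers $x$: before its first learning trial in $W$ because it has not yet changed, and afterwards by Lemma 3.1 a). By Lemma 3.1 b), no younger node of $\mathcal J$ learns $x$.

Step 2) *If only two patterns $x,y$ are learned, then at most three nodes learn.* As in Step 1, the oldest node $j$ covers at least one of $x,y$ whenever it is committed. By Lemma 3.1 a), it cannot pass directly from covering only $x$ to covering only $y$, or conversely.

Suppose that $j$ covers both patterns and then ceases to cover $y$. This happens by learning $x$. As long as it does not cover $y$, it can learn only $x$, so its template continues along the same segment toward $x$. The templates that cover $y$ on the dimensions $D_j$ form a convex set. The segment has left this set and cannot enter it again, so $j$ does not regain $y$ in $W$. The same holds with $x$ and $y$ exchanged.

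The trials of $W$ that follow the commitment of $j$ thus form three consecutive intervals, some possibly empty. In the middle one, $j$ covers both patterns, and no other node of $\mathcal J$ learns. In each of the other two, $j$ covers one fixed pattern. The other nodes of $\mathcal J$ can then learn only the remaining pattern, so at most one of them learns, by Step 1. This proves the lemma for $n=2$.

Step 3) *Induction on $\ell$.* The case $\ell=0$ is clear. Let $\ell\ge1$ and $n\ge3$. Split $W$ into consecutive intervals $W_1,W_2$, in each of which the nodes of $\mathcal J$ learn at most $2^{\ell-1}$ times. If every node learns in both intervals, then $|\mathcal J|\le\Phi_n(\ell-1)\le\Phi_n(\ell)$.

Otherwise, let $j$ be the oldest node that is idle throughout one of the two intervals. Call that interval $W'$ and the other $W''$. At most $\Phi_n(\ell-1)$ nodes learn in $W''$. Each remaining node learns in $W'$ and is younger than $j$. There are three cases.

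*Case a:* $W'=W_2$. Throughout $W'$, node $j$ covers the last pattern that it learned in $W_1$.

*Case b:* $W'=W_1$, and $j$ was committed before $W$. Throughout $W'$, node $j$ covers the first pattern that it will learn in $W_2$.

*Case c:* $W'=W_1$, and $j$ is committed in $W_2$. No younger node learns in $W'$.

In the first two cases, Lemma 3.1 b) denies one of the patterns learned by $\mathcal J$ to the younger nodes. In all cases, therefore, these nodes learn at most $n-1$ patterns in $W'$. Induction and Pascal's identity give

$$|\mathcal J|\le\Phi_n(\ell-1)+\Phi_{n-1}(\ell-1)=\Phi_n(\ell).\qquad∎$$

*Proof of Theorem 3.2:* Part i) is Lemma 4.1 applied to all nodes and the first $t$ trials.

For ii), write $\Phi=\Phi_N(\ell)$. Let $G_d$ be the maximum, over $\tau\le t$, of the number of nodes with at least $d$ dimensions after trial $\tau$. Then $G_{m+1}=0$ and $G_\rho=K(t)$.

Fix $d\in\{\rho,\dots,m\}$ and $\tau\le t$. Let $\mathcal J$ consist of the nodes with exactly $d$ dimensions after trial $\tau$, and put $g=G_{d+1}+\Phi+1$. We claim that $|\mathcal J|\le Ng$.

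Suppose otherwise. Divide the $Ng$ oldest nodes of $\mathcal J$, in order of age, into $N$ groups of size $g$. Let $\tau_r$ be the trial at which the last member of group $r$ is committed. After that trial, every member of the group has at least $d$ dimensions, and at most $G_{d+1}$ have more. At least $\Phi+1$ members therefore have exactly $d$ dimensions from then through trial $\tau$. By Lemma 4.1, one of them, say $j_r$, is idle throughout $(\tau_r,\tau]$.

Let $j_{N+1}$ be a node of $\mathcal J$ outside the groups. For $1\le r\le N+1$, let $y_r$ be the last pattern learned by $j_r$ up to trial $\tau$. If $r<s$, then $j_s$ learns $y_s$ during $(\tau_r,\tau]$ and has $d$ dimensions afterwards. At that trial the older node $j_r$ covers $y_r$, so $y_s\ne y_r$ by Lemma 3.1. This gives $N+1$ distinct patterns, a contradiction.

It follows that $G_d\le G_{d+1}+Ng$, that is,

$$G_d+\Phi+1\le(N+1)(G_{d+1}+\Phi+1).$$

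Iterating from $d=m$ down to $d=\rho$ proves ii). ∎

### B. A Tower of Hanoi in PART

*Proof of Theorem 3.3:*

Step 1) *The patterns.* Choose a positive integer $p$ such that $c=(1-\alpha)^p\le1/4$. Note that $c>0$. We use the $N=m+1$ patterns

$$e_1,\ \dots,\ e_m,\quad w=-c\,(1,\dots,1),\qquad\text{with }\sigma=1+c^4.\tag{8}$$

All templates lie in $[-c,1]^m$. Hence, for a node with template $z$,

$$e_a\text{ is covered}\iff z_a\ge-c^4,\qquad w\text{ is covered}\iff\max_iz_i\le1-c+c^4.\tag{9}$$

Here subscripts on $z$ denote coordinates. Call $1,\dots,m$ the *pegs*. A node is *parked at $a$* if $e_a$ is the only pattern that it covers. It is *lifted from $a$* if $\|z-e_a\|_\infty\le c^4$.

If a node covers $x$ and no older node does, then $p$ consecutive presentations of $x$ replace its template $z$ by $cz+(1-c)x$. They change no other node, whatever the younger nodes cover.

Step 2) *Moving one node.* Suppose that a node is parked at $a$, and all older nodes are parked at other pegs. Presenting $e_a$ a total of $5p$ times brings its template within $c^5\sigma\le c^4$ of $e_a$. This *lifts* the node from $a$.

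Now suppose that a node is lifted from $a$, that $b\ne a$, and that all older nodes are parked at pegs other than $b$. No older node covers $e_b$ or $w$. We *drop* the node on $b$ by presenting $e_b$ $p$ times, then $w$ $p$ times, and then $e_b$ $2p$ times.

To verify this, write the initial template as $e_a+\xi$, with $\|\xi\|_\infty\le c^4$. By (9), the node covers $e_b$. After the first block its template is

$$z'=(1-c)e_b+ce_a+c\xi.$$

Every coordinate is at most $1-c+c^5$, so the node covers $w$. After the second block its template $z''=cz'+(1-c)w$ satisfies

$$z''_b=c^2\xi_b\ge-c^6,\qquad z''_i\le-c+2c^2+c^6<-c/4\quad(i\ne b).$$

Thus the node covers $e_b$. After the third block its template $z'''=c^2z''+(1-c^2)e_b$ satisfies

$$z'''_b\ge1-c^2-c^8>1-c+c^4,\qquad z'''_i<-c^3/4\le-c^4\quad(i\ne b).$$

By (9), the node is parked at $b$.

A *move* consists of a lift and a subsequent drop, and takes $9p$ trials. Older nodes may be moved between its two parts.

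Step 3) *Moving a group.* For $j\ge1$ and $u>0$, let $\nu_j(u)$ be the number of $j$-tuples of nonnegative integers with

$$3^{i_1}\,2^{i_2+\dots+i_j}\le u.$$

We have $\nu_j(u)=0$ for $u<1$. For $u\ge1$,

$$\nu_1(u)=\nu_1(u/3)+1,\qquad\nu_j(u)=\nu_j(u/2)+\nu_{j-1}(u)\quad(j\ge2).\tag{10}$$

Let $Q$ be a set of $j+1$ pegs, and let $a,b\in Q$ be distinct. Suppose that a group of at most $\nu_j(u)$ consecutively numbered nodes is parked at $a$, and that all nodes older than the group are parked outside $Q$. We claim that the group can be transferred to $b$, with each member moved at most $u$ times and no other node changed or committed.

There is nothing to do for an empty group. For $j=1$, separate the youngest member from the rest, and proceed as follows:

1. Transfer the rest to $b$, and lift the youngest from $a$.
2. Transfer the rest to $a$, and drop the youngest on $b$.
3. Transfer the rest to $b$.

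By (10), each of the three transfers can be made with parameter $u/3$.

For $j\ge2$, split the group into an older part of size at most $\nu_j(u/2)$ and a younger part of size at most $\nu_{j-1}(u)$. Transfer the older part to a third peg $a'\in Q$, with parameter $u/2$. Transfer the younger part to $b$ using $Q\setminus\{a'\}$, with parameter $u$. Then transfer the older part to $b$, with parameter $u/2$. Each recursive call reduces $j$ or divides $u$ by at least two, so the recursion ends. This proves the claim.

Step 4) *Committing nodes.* Let $j=m-1=N-2$, so that $Q$ is the set of all pegs. The input sequence consists of stages $n=0,1,2,\dots$. At the start of stage $n$, there are $n$ nodes, all parked at peg 1.

Present $e_2$. No node covers it, so a new node is committed, and this node is lifted from peg 2. Transfer the $n$ older nodes to peg 2, drop the new node on peg 1, and transfer the older nodes back to peg 1. In both transfers use the least $u\ge1$ with $\nu_j(u)\ge n$.

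For any $u\ge1$ and $\nu=\nu_j(u)$, the first $\nu$ stages take at most

$$\nu\bigl(1+9p(2u\nu+1)\bigr)\le28\,p\,u\,\nu^2$$

trials. Furthermore,

$$\frac{(\log_2u)^j}{j!\,\log_23}\le\nu_j(u)\le(1+\log_2u)^j.\tag{11}$$

The left side is the volume of the simplex $\{y\ge0:y_1\log_23+y_2+\dots+y_j\le\log_2u\}$, which is covered by the unit cubes based at the counted tuples. The right side follows by bounding each entry of a tuple.

For large $t$, take $u=t/\bigl(28p(1+\log_2t)^{2j}\bigr)$. Then $K(t)\ge\nu_j(u)$ and $\log_2u\sim\log_2t$. Now (11) gives (4). ∎

### C. Independent Inputs

*Proof of Theorem 3.5:*

Step 1) *The filtered streams.* A template is always within $(1-\alpha)\sigma<1/2$ of the last pattern learned by its node. Opposite patterns are at distance 2, and patterns on different axes are at distance 1. Hence a node whose last pattern is $y$ covers every pattern except $-y$.

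Let $S_k$ be the subsequence of inputs not learned by nodes $1,\dots,k-1$. Node $k$ is committed at the trial $\tau_k$ at which the first term of $S_k$ occurs.

Whenever a term $y$ of $S_k$ occurs, each of the nodes $1,\dots,k-1$ has last pattern $-y$. These nodes evolve without reference to younger nodes. By the strong Markov property, the conditional law of the subsequent terms of $S_k$ and of their waiting times, given the entire input history, depends only on $y$. These laws are equivariant under signed permutations of the coordinates.

A *run* of $S_k$ is a maximal block of consecutive terms on one axis. It is *mixed* if it contains both signs. Node $k$ learns the first term $y$ of every run. For the rest of the run it learns every $y$ and passes every $-y$ to $S_{k+1}$. Thus a mixed run contributes a nonempty block of equal terms to $S_{k+1}$, and any other run contributes nothing.

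Step 2) *The recursion.* We show inductively that $S_k$ almost surely has infinitely many runs. We also compute the probability $q_k$ that, after a term $y$, the next different term is $-y$. This is also the conditional probability that a run which has just started will be mixed. Clearly $q_1=1/(2m-1)$.

Suppose that $S_k$ has infinitely many runs and that $q=q_k\in(0,1)$. By Step 1, its runs are mixed independently with probability $q$, and their initial signs are independent and uniform. Independently of these variables, their axes perform a simple random walk on the complete graph with $m$ vertices. Two successive mixed runs therefore lie on the same axis with probability

$$r=\sum_{g\ge1}q(1-q)^{g-1}\left[\frac1m+\frac{m-1}{m}\left(\frac{-1}{m-1}\right)^g\right]=\frac{1-q}{m-q}.\tag{12}$$

Since $q>0$ and $r<1$, the stream $S_{k+1}$ has infinitely many runs. After a contributed block of $y$'s, the next contributed block consists of $y$'s with probability $r/2$ and of $-y$'s with probability $r/2$. Hence $q_{k+1}=r/2+(r/2)q_{k+1}$, or

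$$q_{k+1}=f(q_k),\qquad f(q)=\frac{1-q}{2m-1-q}.\tag{13}$$

The function $f$ maps $[0,1/3]$ into $(0,1/3]$, and $|f'|\le1/2$ there. So $0<q_k\le1/3$, and $q_k$ converges geometrically to the fixed point $q_*=m-\sqrt{m^2-1}$. Write $r_k$ for the value of (12) at $q_k$, and put

$$\mu_k=\frac1{q_k(1-r_k)}=\frac{m-q_k}{(m-1)q_k}\ge3.$$

Then $\mu_k$ converges geometrically to $(m-q_*)/((m-1)q_*)=B$. Consequently,

$$\mu_1\cdots\mu_{k-1}=\Theta(B^k).\tag{14}$$

Here and below, the implied constants depend only on $m$.

Step 3) *The lower tail.* Let $\lambda_k$ be the expected number of trials from a term of $S_k$ to the start of the next run of $S_k$. By Step 1, it depends neither on the term nor on the earlier history. We have $\lambda_1=m/(m-1)$.

Let a term of $S_{k+1}$ occur at trial $s_0$, and let the next run of $S_{k+1}$ start at trial $s_1$. For $i=0,1$, let $s_i'$ be the start of the first run of $S_k$ after $s_i$. Both differences $s_i'-s_i$ have mean $\lambda_k$.

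The interval $[s_0',s_1')$ consists of the runs of $S_k$ up to and including the first mixed run on a new axis. On average it contains $1/(1-r_k)$ mixed runs. By Wald's identity it contains on average $\mu_k$ runs, and $\mu_k\lambda_k$ trials. Therefore $\lambda_{k+1}=\mu_k\lambda_k$, and $\lambda_k=\Theta(B^k)$.

Node $k+1$ is committed during the first mixed run of $S_k$. Wald's identity gives $E(\tau_{k+1}-\tau_k)\le\lambda_k/q_k$, so $E\tau_k=O(B^k)$. By Markov's inequality,

$$\Pr(K(t)<k)=\Pr(\tau_k>t)=O(B^k/t).\tag{15}$$

Step 4) *The upper tail.* Fix $t$. Let $R_k$ be the number of runs of $S_k$ that start by trial $t$. Let $M_k$ be the number of these runs that are mixed, counting also a run that becomes mixed after trial $t$. Conditioning at the start of each run gives $EM_k=q_kER_k$. Clearly $R_{k+1}\le M_k$.

Also, $R_{k+1}$ is at most one plus the number of $i\le M_k$ for which mixed runs $i$ and $i+1$ have different axes. The event $i\le M_k$ is known when the $i$th mixed run first contributes a term to $S_{k+1}$. Given the history up to that trial, the next mixed run has a different axis with probability $1-r_k$. We obtain

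$$ER_{k+1}\le\tfrac13ER_k\qquad\text{and}\qquad ER_{k+1}\le1+ER_k/\mu_k.\tag{16}$$

Since $R_1\le t$ and $\mu_k\ge3$, the second inequality and (14) give $ER_k\le3/2+O(tB^{-k})$. Thus $ER_{k_0}=O(1)$ for $k_0=1+\lceil\log_Bt\rceil$. The first inequality then gives, for integers $i\ge0$,

$$\Pr(K(t)\ge k_0+i)=\Pr(R_{k_0+i}\ge1)=O(3^{-i}).\tag{17}$$

As $B>3$, (15) and (17) imply (6). Apply (6) with $t=2^n$ and $i=\sqrt n$. The Borel–Cantelli lemma and the monotonicity of $K$ give the almost sure limit. ∎

### D. Inputs from an Interval

*Proof of Theorem 3.6:* Call points *separated* if their pairwise distances exceed $\sigma$. The largest separated subset of $[0,\Lambda]$ has $P$ points.

Step 1) *The upper bound.* We prove the following claim for $r=1,\dots,P$, with constants $A_r$ depending only on $r$. Let $W$ be an interval of at most $t$ trials. Suppose that $P-r$ previously committed nodes are idle throughout $W$ and have separated templates. Then at most $A_rt^{1-1/r}$ nodes are committed in $W$. The case $r=P$ is the upper bound in (7).

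First, a node committed in $W$ stays farther than $\sigma$ from each of the given idle templates $z$, throughout $W$. It starts farther than $\sigma$ from $z$, say to the right. An input that it then learns is within $\sigma$ of its template, and so exceeds $z$. This input is not covered by the older idle node, and so exceeds $z+\sigma$. By (2), the template remains to the right of $z+\sigma$.

For $r=1$, a second commitment in $W$ would produce $P+1$ separated templates. We may therefore take $A_1=1$.

For $r\ge2$, put $h=\lceil t^{1-1/r}\rceil$, and divide $W$ into at most $2t/h$ blocks of at most $h$ trials. The blocks preceded by at most $h$ commitments in $W$ contain at most $2h$ commitments in total. In each later block, one of the nodes committed earlier in $W$ is idle. Adding this node to the given ones allows us to use the claim for $r-1$. The total number of commitments is at most

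$$2h+\frac{2t}{h}A_{r-1}h^{1-1/(r-1)}\le(4+2A_{r-1})\,t^{1-1/r}.$$

Step 2) *Moving one node.* Choose $0<\eta\le\sigma/12$ with $(P-1)(\sigma+4\eta)+4\eta\le\Lambda$. For $1\le a\le P$, put

$$c_a=2\eta+(a-1)(\sigma+4\eta),$$

and call $(c_a-\eta,c_a+\eta)$ *site $a$*. Between operations, every template will lie in a site. An input within $2\eta$ of $c_a$ is not covered by any node at another site. In particular, a node can be committed at any point of an empty site.

Let $b=a\pm1$. Suppose that a node at site $a$ is strictly closer to site $b$ than every older node at site $a$, and that site $b$ holds no older node. We move this node to any prescribed point $u$ of site $b$.

By symmetry, let $b=a+1$. Let $x$ be the current template plus $\sigma$. The node covers $x$, and no older node does. Also, $x$ lies between $c_a$ and $c_b$, and $|x-u|<6\eta\le\sigma/2$.

Present $x$ until the template is within $\sigma/2$ of $x$, so that the node covers $u$. Present $u$ until the template $z$ satisfies $|z-u|\le\alpha\eta$. Finally, present $z+(u-z)/\alpha$. This input is within $\eta$ of $z$ and within $2\eta$ of $c_b$, so the node learns it, and its template becomes exactly $u$. The number of trials is bounded by a constant $A$ depending only on $\alpha$ and $\sigma/\eta$.

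Step 3) *Merging groups.* A group at site $a$ *faces right* if each member $k$ has template $c_a+\eta k/(k+1)$. It *faces left* if each member $k$ has template $c_a-\eta k/(k+1)$.

Suppose that the nodes at site $a$ face an adjacent site $b$, and that every node at $b$ is younger than all of them. By Step 2, they can be moved to $b$, youngest first, and given either facing. This takes at most $A$ trials per node.

Fix an integer $s\ge1$. We claim that if sites $1,\dots,r$ are empty, then $O(s^r)$ trials suffice to commit $s^{r-1}$ nodes and leave them at site $r$ with a prescribed facing. The nodes at higher sites are not changed. For $r=1$, one trial suffices.

For $r\ge2$, perform $s$ rounds, each consisting of three operations:

1. Use the claim for $r-1$ to place $s^{r-2}$ new nodes at site $r-1$, facing right.
2. Move the nodes at site $r$, if any, to site $r-1$, facing right.
3. Move the combined group to site $r$, facing left. In the last round, use the prescribed facing instead.

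In the second operation, the moving nodes face left and are older than the new ones, as required. Each round takes $O(s^{r-1})$ trials, which proves the claim.

With $r=P$, we obtain $s^{P-1}$ nodes in $O(s^P)$ trials. Since $K^*$ is nondecreasing and $K^*(1)=1$, the lower bound in (7) follows. ∎

## V. Discussions

The winner-take-all theorem of [4] assumes that one node has a strictly largest bottom-up input. Its authors point out that this can fail. Our examples necessarily involve such failures, as the next observation shows.

*Proposition 5.1:* Assume (H1) and (H3), let $\rho=m$, and suppose that the inputs take $N$ distinct values. Then $K(t)\le N$ for all $t$ in each of the following cases.

i) No input is covered by two nodes when it is presented.

ii) A tie for $x$ is resolved in favor of a node whose last learned pattern is $x$, whenever there is one.

*Proof:* If the last pattern of some node is $x$, that node covers $x$ by Lemma 3.1 a). In either case it is selected when $x$ is presented. By induction, the last patterns of the committed nodes remain distinct. ∎

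All tie rules agree until the first tie. Hence the inputs of Theorem 3.5 almost surely lead to a tie, whichever rule is used. Ties arise because the step signals in (1) record only whether a coordinate matches, and not how closely.

The resulting growth does depend on the rule. In [4, Section V], it is suggested that nodes tied at the largest degree of match be reset and a new node committed. At full vigilance, repeating an input that causes a tie then commits a node at every trial. Rule (H2) reduces this linear growth to the power of $\log t$ found here. Proposition 5.1 ii) removes the growth for finitely many patterns at full vigilance, at the cost of storing one more pattern per node.

Theorem 3.2 includes repeated passes through a fixed list, but it is informative only when $N$ is small relative to $\log t$. The orders used in Theorems 3.3 and 3.6 are specially chosen. Our results therefore do not conflict with the quick stabilization seen in the simulations of [4].

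Three questions remain open. We have not determined the best leading constant between $\log_32$ and $3$, or whether the exponent $N-2$ can be attained in a dimension independent of $N$. We also do not know whether independent inputs from a finite set can make $K(t)$ grow faster than $\log t$.

## Appendix: A Small Example

Take $m=\rho=2$, $\sigma=3/2$ and $\alpha>2/3$. Write $\mathtt a,\mathtt A,\mathtt b,\mathtt B$ for $e_1,-e_1,e_2,-e_2$. The first row below is an input sequence of length 29, with spaces between its runs. By Step 1 of Section IV-C, each later row is obtained by keeping the second letter of every mixed run in the row above.

| Stream | Terms |
|---|---|
| $S_1$ | `aA b Aa Bb Aa b aA bB a Bb Aa b aA Bb aA b Aa` |
| $S_2$ | `Aa b aA Bb aA b Aa` |
| $S_3$ | `aA b Aa` |
| $S_4$ | `Aa` |
| $S_5$ | `a` |

At the last trial, the first four nodes have all most recently learned $-e_1$, so none covers $e_1$. PART commits a fifth node, although it has seen only four distinct patterns.
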